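# Beckmann Transport without a Cone Condition: From Smooth Manifolds to Rough Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine exactly when the autonomous flow of a weighted Beckmann minimizer carries a base density onto a singular target. Lee et al. proved transport for smooth target manifolds, assuming that the minimizer satisfies a cone condition. We give a necessary and sufficient condition for any target on a closed Lebesgue-null set. The hitting time is always finite, and transport holds precisely when its mean equals the mass of the weight. On manifolds of codimension at least two, we verify the criterion from a derivative bound on the weight alone. This settles the transport question for gradient-constrained flow matching. We also prove that unconstrained autonomous flow matching is exact for rectifiable targets with support of dimension below $d-1$, and for every target with a first moment after padding with one zero coordinate.

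## 1 Introduction

Flow matching (FM) [2–4] generates samples by integrating a drift that depends on time. Lee et al. [1] showed that the time input can be dropped for suitable singular targets. In their *Beckmann Transport Models*, a weight $\nu$ and a drift $b$ satisfy

$$\nabla\cdot(\nu b)=\mu_0-\mu_1,\tag{1}$$

and a sample from $\mu_0$ follows $\dot X_t=b(X_t)$ until it meets the support $M$ of $\mu_1$.

Equation (1) does not force the endpoint to have law $\mu_1$, because current may enter $M$ and leave again. The main theorem of [1] excludes this by assumption. It requires a smooth positive density on a compact manifold of codimension at least two, and it requires the energy-minimizing current $j_\nu$ to satisfy the *cone condition*

$$j_\nu\cdot\nabla r\le-\kappa|j_\nu|<0\quad\text{near }M,\qquad r=\operatorname{dist}(\cdot,M).\tag{2}$$

This is a hypothesis on the unknown solution. It is left unverified in [1] for gradient-constrained FM, the motivating case. *When is the endpoint law correct, and can this be read from the data of the problem?*

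We answer by splitting the current into a part emitted by $\mu_0$ and a part made of excursions from $M$ to $M$. Our **main contributions** are:

- We replace (2) by a necessary and sufficient condition, with no manifold or density assumption on the target. We also prove that the hitting time is integrable and bound the endpoint error when transport fails (Theorem 2).
- In the geometric setting of [1], we remove the orientation hypothesis for all weights obeying a derivative bound (Theorem 3). Gradient-constrained FM is therefore exact (Corollary 4).
- We extend the FM and Coulomb results of [1] to rough targets (Theorem 1 and Proposition 5).
- We exhibit weights for which (2) holds for at most one target density, while Theorem 3 covers all positive Lipschitz densities. We also show that some hypothesis on the weight is needed (Section 3).

### 1.1 Related work

**Autonomous generative flows.** Equilibrium Matching [5] and Poisson Flow [6] sample with time-independent fields. The closest results to ours are Theorem 1 and Propositions 1–2 of [1]. Lin et al. [7] extend the FM result to infinite-horizon clocks, and Unneberg et al. [8] study guided Beckmann maps. The global transport statements in both papers keep the assumption of a manifold of codimension at least two.

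**Flow lines and boundary flux.** We use Liouville's formula along trajectories, as in [1], non-equilibrium importance sampling [9], and gravitational allocation [10]. Our splitting is an explicit instance of Smirnov's decomposition of a field into curves [11, 12], and the mean-time identity is analogous to Kac's lemma. Crippa et al. [13] use averaged one-sided boundary fluxes to prove uniqueness for continuity equations. Our criterion is in that spirit.

**Singular elliptic weights.** Schauder estimates are known for powers of the distance to a manifold, with Dirichlet or homogeneous conormal conditions [14, 15]. Here the flux on the manifold is prescribed and the weight need not be a power. We use Nirenberg's difference quotients, a Campanato-type iteration, and the capacity estimate for Green functions of [16].

## 2 Autonomous transports and their endpoint laws

**Assumption 1 (Source and target).** The dimension is $d\ge2$. The probability measure $\mu_0$ has a continuous density $\rho_0>0$. The probability measure $\mu_1$ is carried by a closed Lebesgue-null set $M\subset\mathbb R^d$.

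Put $\Omega=\mathbb R^d\setminus M$. For $b\in C^1(\Omega)$, let $X_t(x)$, $-\bar\tau(x)<t<\tau(x)$, be the maximal solution of $\dot X_t=b(X_t)$ in $\Omega$ with $X_0(x)=x$. The flow *arrives* if, for $\mu_0$-almost every $x$, the time $\tau(x)$ is finite and $T(x)=\lim_{t\uparrow\tau(x)}X_t(x)$ exists in $M$.

We call $(\nu,b)$ *exact* if the flow arrives, $T_\sharp\mu_0=\mu_1$, and

$$\mathbb E_{x_0\sim\mu_0}\int_0^{\tau}f(X_t(x_0))\,dt=\int f\nu\,dx\qquad\text{for all Borel }f\ge0.\tag{3}$$

Throughout, $a^\pm=\max(\pm a,0)$.

### 2.1 Autonomous flow matching

**Assumption 2 (Straight interpolant).** The density $\rho_0$ is a Schwartz function and $\mu_1$ has a finite first moment. The interpolant is $I_s=\alpha_sx_0+(1-\alpha_s)x_1$, with independent $x_0\sim\mu_0$ and $x_1\sim\mu_1$. Here $\alpha\in C^1[0,1]$, $\alpha_0=1$, $\alpha_1=0$, and $\dot\alpha<0$ on $[0,1)$.

For $s$ uniform on $[0,1]$, let $\nu_{\rm FM}$ be the density of $I_s$ and let $b_{\rm FM}(x)=\mathbb E[\dot I_s\mid I_s=x]$.

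**Theorem 1 (FM transport to rough targets).** *Under Assumptions 1–2, suppose that either*

*(a) $\dim_HM<d-1$, and $\mu_1$ is carried by countably many embedded $C^1$ hypersurfaces; or*

*(b) $M$ lies in a hyperplane.*

*Then $(\nu_{\rm FM},b_{\rm FM})$ is smooth on $\Omega$ and exact. In particular, $\mathbb E\tau=1$.*

*Proof sketch.* A segment leaves a convex set at most once. This bounds the excursion flux out of a convex set by the probability that the interpolant meets it and ends elsewhere. We apply the bound to the hyperplane in case (b), and to thin slabs at suitable scales in case (a). Appendix B has the full proof.

**Remark 1 (Targets covered).** Case (a) contains [1, Proposition 1]. It allows any law with a first moment on a closed countable union of $C^1$ manifolds of dimension at most $d-2$. Boundaries, intersections, mixed dimensions and singular laws are all permitted. An example is the image of a ReLU generator with latent dimension at most $d-2$. Fractal supports of dimension below $d-1$ inside a sphere are also covered. By (b), appending one zero coordinate makes the flow exact for *every* data law with a first moment.

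**Remark 2 (Occupation density).** Section 2.3 of [1] treats $\nu_{\rm FM}$ as different from the occupation density of the autonomous flow. By (3), the two coincide.

### 2.2 Weighted Beckmann currents

Let $\mathcal J_\nu$ be the set of $j\in L^2(\nu^{-1}dx;\mathbb R^d)$ with $\nabla\cdot j=\mu_0-\mu_1$ in distributions. If it is nonempty, it has a unique element $j_\nu$ of least norm. The next assumption is shared with [1, Theorem 1].

**Assumption 3 (Weight).** The weight $\nu\in C^1(\Omega)$ is positive and integrable, $\mathcal J_\nu\ne\emptyset$, and $b=j_\nu/\nu$ belongs to $C^1(\Omega)$.

Minimality makes $j_\nu$ orthogonal to the divergence-free currents. Hence $b$ is an $L^2(\nu)$ limit of gradients of functions $\phi_n\in C_c^\infty(\mathbb R^d)$. If $\nu$ and $\rho_0$ are smooth on $\Omega$, elliptic regularity therefore makes $b$ smooth there.

**Theorem 2 (Exact criterion).** *Under Assumptions 1 and 3, the flow arrives, $\mathbb E\tau\le\int\nu$, and*

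$$W_1(T_\sharp\mu_0,\mu_1)^2\le\Big(\int\nu\,dx-\mathbb E\tau\Big)\int\frac{|j_\nu|^2}{\nu}\,dx.\tag{4}$$

*Moreover, the following are equivalent:*

1. *$T_\sharp\mu_0=\mu_1$.*
2. *$\mathbb E\tau=\int\nu\,dx$.*
3. *The pair $(\nu,b)$ is exact.*
4. *With $j=j_\nu$, there are Lipschitz functions $\psi_n$, compactly supported in $\Omega$, such that*

$$\psi_n\to1\ \text{in }L^1(\mu_0),\qquad\int(j\cdot\nabla\psi_n)^+dx\to0.\tag{5}$$

*Proof sketch.* The weight is the occupation density plus a nonnegative remainder carried by excursions. Duality shows that the remainder vanishes exactly under (5). If the endpoint law is correct, deleting the excursions preserves (1) and lowers the energy, so a minimizer has none. See Appendix A.

Under the hypotheses of [1, Theorem 1], condition (5) holds with

$$\psi_n=\min\{1,(nr-1)^+\}\,\min\{1,(2-|x|/n)^+\}.$$

Thus Theorem 2 contains that result, and shows that its alternative $\tau=\infty$ has probability zero. The next theorem assumes nothing about the direction of $j_\nu$.

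**Assumption 4 (Manifold target).** The set $M$ is a compact $C^3$ submanifold without boundary, of dimension $k$ and codimension $q=d-k\ge2$. The target has a positive Lipschitz density $\rho_1$ on $M$.

For $x$ near $M$, let $\Pi_x$ be the orthogonal projection onto the tangent space at the point of $M$ nearest to $x$.

**Theorem 3 (Transport without an orientation hypothesis).** *Under Assumptions 1, 3 and 4, suppose that*

$$r\,|\nabla\nu|+|\Pi_x\nabla\nu|\le C\nu\qquad\text{near }M.\tag{6}$$

*Then $(\nu,j_\nu/\nu)$ is exact.*

*Proof sketch.* Tangential regularity reduces the equation to a point-sink problem on each normal fiber. There the potential is close in energy to a multiple of the Green function. Cutoffs built from that Green function bound the flux leaving a patch of size $\eta$ by $O(\eta^{k+1})$. Summing over patches shows that no flux leaves $M$. See Appendix C.

**Corollary 4 (Gradient-constrained FM).** *Under Assumptions 1, 2 and 4, suppose that $-\dot\alpha_s\asymp(1-s)^\gamma$ for some $\gamma\ge0$. Let $b$ minimize $\mathbb E|b(I_s)-\dot I_s|^2$ over the $L^2(\nu_{\rm FM})$ closure of $\{\nabla\phi:\phi\in C_c^\infty\}$. Then $b$ is smooth on $\Omega$, its flow arrives, $T_\sharp\mu_0=\mu_1$, and $\mathbb E\tau=1$.*

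This covers every source, target and schedule allowed by Assumptions 1–2 of [1].

### 2.3 The Coulomb field

A compact set $M$ has *zero capacity* if there are Lipschitz functions, supported in a fixed ball and equal to one on $M$, that tend to zero in $H^1$. This holds whenever $\mathcal H^{d-2}(M)<\infty$ [19].

**Proposition 5 (Coulomb transport).** *Under Assumption 1, let $\rho_0$ be Schwartz and let $M$ be compact with zero capacity. Then the flow of*

$$b(x)=\frac1{|\mathbb S^{d-1}|}\int\frac{x-y}{|x-y|^d}\,(\mu_0-\mu_1)(dy)$$

*arrives, and $T_\sharp\mu_0=\mu_1$.*

This extends [1, Proposition 2] and needs no rectifiability. The proof is in Appendix D.

## 3 Examples

**The cone condition is restrictive.** The following result measures the gap between [1, Theorem 1] and Theorem 3.

**Proposition 6.** *Fix $\nu=\nu_{\rm FM}$ as in Corollary 4, with $\gamma>0$ and $M$ connected of dimension $k\ge1$. Keeping $\nu$ and $\mu_0$ fixed, let the target range over all positive Lipschitz probability densities on $M$. Theorem 3 applies to all of them, whereas (2) holds for at most one.*

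**The weight needs a hypothesis.** One cannot simply delete (2), even in the largest codimension.

**Proposition 7.** *Let $d\ge2$, $\mu_0=\mathcal N(0,I_d)$ and $\mu_1=\frac14\delta_0+\frac34\delta_{e_1}$. There is a weight, smooth off $M=\{0,e_1\}$ and satisfying Assumption 3, for which $T_\sharp\mu_0\ne\mu_1$.*

Both propositions are proved in Appendix E.

**The threshold $d-1$ is sharp.** Put mass $1-\varepsilon$ at the origin and mass $\varepsilon<\mu_0(|x|>1)$ on atoms dense in the unit sphere. This target is carried by hypersurfaces, and its support has dimension $d-1$. Trajectories starting outside the sphere stop on it. Hence the conclusion of Theorem 1(a) fails.

## 4 Concluding remarks

A weighted Beckmann minimizer has the correct endpoint law exactly when it has no excursions from the target, and its mean hitting time detects them. We have excluded excursions for regular weights, and for FM and Coulomb currents with rough targets. All statements concern population fields.

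**Open directions.** We do not know whether the hypersurface condition in Theorem 1(a) can be removed. We also leave open Theorem 3 for rough targets, and Proposition 5 for supports of positive capacity and dimension below $d-1$.

## Appendix A. Flux balance with excursions

All our transport results rest on the following theorem.

**Theorem 8.** *Under Assumption 1, let $\nu,b\in C^1(\Omega)$ with $\nu>0$, and set $j=\nu b$. Suppose that $\int\nu<\infty$, $\int|j|/(1+|x|)<\infty$, and (1) holds. Then the flow arrives, and $\nu=\nu_*+\nu_e$ for nonnegative functions with the following properties.*

*(i) For Borel $f\ge0$ and $\zeta\in C_c^\infty(\mathbb R^d)$,*

$$\mathbb E\int_0^\tau f(X_t)\,dt=\int f\nu_*,\qquad\int\zeta\,d(\mu_1-T_\sharp\mu_0)=\int\nu_e\,b\cdot\nabla\zeta.\tag{7}$$

*(ii) The measure $Q=\nu_e\,dx/(\tau+\bar\tau)$ has the same null sets as $\nu_e\,dx$. For $Q$-almost every $x$, the limit $S(x)=\lim_{t\uparrow\bar\tau(x)}X_{-t}(x)$ exists in $M$. For Lipschitz $\chi$ and any Borel $A\subset\Omega$ invariant under the backward flow,*

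$$\int_A\big(\chi(S(x))-\chi(x)\big)^+Q(dx)\le\int_A(j\cdot\nabla\chi)^-dx.\tag{8}$$

*(iii) We have $Q=0$ if and only if (5) holds. In that case $(\nu,b)$ is exact.*

*Proof. Step 1: Splitting the weight.* Let $J_t=\det DX_t>0$. Since $\nabla\cdot j=\rho_0$ on $\Omega$, Liouville's formula gives $\partial_t[\nu(X_t)J_t]=\rho_0(X_t)J_t$. Integrating backward yields $\nu=\nu_*+\nu_e$, where

$$\nu_*=\int_0^{\bar\tau}\rho_0(X_{-t})J_{-t}\,dt,\qquad\nu_e=\lim_{t\uparrow\bar\tau}\nu(X_{-t})J_{-t}\ge0.\tag{9}$$

The map $X_t$ is a diffeomorphism from $\{\tau>t\}$ onto $\{\bar\tau>t\}$. Changing variables and applying Tonelli's theorem proves the first identity in (7).

Taking $f=1$ gives $\mathbb E\tau=\int\nu_*<\infty$. Taking $f=|b|/(1+|x|)$ shows that $\log(1+|X_t|)$ almost surely has finite variation. The trajectory is therefore bounded, and then has finite length. Its limit lies in $M$, since otherwise the solution would extend past $\tau$. As $\rho_0>0$, this holds for Lebesgue-almost every starting point.

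Finally, $\mathbb E[\zeta(T(x_0))-\zeta(x_0)]=\int\nu_*b\cdot\nabla\zeta$. Subtracting this from the weak form of (1) completes (i).

*Step 2: Excursions.* By (9), $\nu_e(X_t)J_t=\nu_e$, so the flow preserves the finite measure $\nu_e\,dx$ wherever it is defined. The disjoint sets $\{\bar\tau=\infty,\ n<\tau\le n+1\}$, $n\ge0$, are flow images of one another. They have equal measure and are therefore null. Hence $\tau+\bar\tau<\infty$ almost everywhere for $\nu_e\,dx$.

The function $\tau+\bar\tau$ is constant on orbits. Invariance and Tonelli's theorem thus give, for $f\ge0$,

$$\int Q(dx)\int_{-\bar\tau(x)}^{\tau(x)}f(X_t(x))\,dt=\int f\nu_e\,dx.\tag{10}$$

As in Step 1, it follows that $Q$-almost every orbit has finite length and starts in $M$. By (10) and Rademacher's theorem, almost every orbit spends zero time where $\chi$ is not differentiable. For such $x\in A$,

$$\big(\chi(S(x))-\chi(x)\big)^+\le\int_{-\bar\tau(x)}^{\tau(x)}\big[\mathbf 1_A\,(b\cdot\nabla\chi)^-\big](X_t(x))\,dt.$$

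Now (10) and $\nu_e\le\nu$ give (8).

*Step 3: Sufficiency of (5).* Pass to a subsequence with $\psi_n\to1$ almost everywhere. Apply (8) with $A=\Omega$ and $\chi=-\psi_n$. Fatou's lemma gives $Q=0$. Then $\nu_e=0$ almost everywhere, and (7) gives exactness.

*Step 4: Necessity of (5).* Suppose that $\nu_e=0$ almost everywhere. On $L^1(dx)\times L^1(\mu_0)$, consider the continuous sublinear functional $P(F,G)=\int F^+dx+\int|G|\,d\mu_0$. It suffices to show that

$$\Lambda:=\inf_{\psi\in C_c^1(\Omega)}P(j\cdot\nabla\psi,\,1-\psi)=0.$$

Suppose $\Lambda>0$. The linear functional $(j\cdot\nabla\psi,\,c-\psi)\mapsto c\Lambda$, with $c\in\mathbb R$, is then well defined and dominated by $P$. The Hahn–Banach theorem gives Borel functions $0\le h\le1$ and $|g|\le1$ such that

$$\int h\,j\cdot\nabla\psi\,dx=\int g\psi\,d\mu_0\quad(\psi\in C_c^1(\Omega)),\qquad\int g\,d\mu_0=\Lambda.$$

For $f\in C_c^1(\{\bar\tau>t\})$, insert $\psi_s=f\circ X_s$, which satisfies $\partial_s\psi_s=b\cdot\nabla\psi_s$. Integrate over $0\le s\le t$ and change variables. Almost everywhere on $\{\bar\tau>t\}$, we obtain

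$$(h\nu)(X_{-t})J_{-t}-h\nu=\int_0^t(g\rho_0)(X_{-s})J_{-s}\,ds.$$

Let $t\uparrow\bar\tau$ through rational values. The first term tends to zero by (9), so $\int_0^{\bar\tau}(g\rho_0)(X_{-s})J_{-s}\,ds\le0$ almost everywhere. Multiply by $\varepsilon^{-1}\mathbf 1_{\{\tau<\varepsilon\}}$, integrate, and change variables back. This gives $\mathbb E[g(x_0)\min(1,\tau/\varepsilon)]\le0$. Letting $\varepsilon\downarrow0$ yields $\Lambda\le0$, a contradiction. ∎

*Proof of Theorem 2.* Cauchy–Schwarz gives $j_\nu\in L^1$, so Theorem 8 applies, and $\int\nu-\mathbb E\tau=\int\nu_e$. Kantorovich duality and (7) give

$$W_1(T_\sharp\mu_0,\mu_1)\le\int\nu_e|b|\le\Big(\int\nu_e\Big)^{1/2}\Big(\int\nu|b|^2\Big)^{1/2},$$

which is (4). Statements 2, 3 and 4 are each equivalent to $\nu_e=0$ almost everywhere, and they imply statement 1.

Conversely, statement 1 and (7) imply $\nu_*b\in\mathcal J_\nu$. Since $|\nu_*b|\le|j_\nu|$, uniqueness of the minimizer forces $\nu_eb=0$. Zeros of $b$ have $\tau=\infty$ and so form a null set. Hence $\nu_e=0$ almost everywhere. ∎

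## Appendix B. Flow matching for rough targets

*Proof of Theorem 1. Step 1: The FM current.* With $\xi_a=y+(x-y)/a$, we have

$$\nu(x)=\int_0^1\!\!\int\alpha_s^{-d}\rho_0(\xi_{\alpha_s})\,\mu_1(dy)\,ds,\qquad j(x)=\int_0^1\!\!\int\frac{y-x}{a^{d+1}}\,\rho_0(\xi_a)\,\mu_1(dy)\,da.\tag{11}$$

For $x$ in a compact subset of $\Omega$ and $a\le\frac12$, we have $|\xi_a|\ge|x-y|/(2a)-|x|$, with $|x-y|$ bounded below. Each $x$-derivative of either integrand is therefore $O(1+|y|)$, uniformly in $a\in(0,1]$. Hence $\nu>0$ and $j$ are smooth on $\Omega$.

Also $\int\nu=1$ and $\int|j|\le\mathbb E|x_1-x_0|$. The chain rule along $I_s$ gives (1). By Theorem 8, it remains to prove $Q=0$.

*Step 2: Convex sets.* Let $K$ be closed and convex, and set $\chi_n=(1-n\operatorname{dist}(\cdot,K))^+$. Along a segment, $\chi_n$ is first nondecreasing and then nonincreasing. Conditional Jensen gives

$$\int(j\cdot\nabla\chi_n)^-\le\mathbb E\int_0^1\Big(\frac d{ds}\chi_n(I_s)\Big)^-ds=\mathbb E\big[\max_s\chi_n(I_s)-\chi_n(x_1)\big].$$

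Letting $n\to\infty$ in (8), we find

$$Q\{x\notin K:S(x)\in K\}\le\int_{y\notin K}p_K(y)\,\mu_1(dy),\qquad p_K(y):=\mathbb P([x_0,y]\cap K\ne\emptyset).\tag{12}$$

In case (b), take $K$ to be the hyperplane. The right side vanishes and $Q(K)=0$, so $Q=0$.

*Step 3: A typical point and good scales.* In case (a), suppose $Q\ne0$. Choose a compact $E\subset\Omega$ with $Q(E)>0$. Since $\tau+\bar\tau$ is bounded below on $E$, the measure $\lambda=S_\sharp(Q|_E)$ is finite and nonzero. For convex $K$ disjoint from $E$, (12) bounds $\lambda(K)$.

Fix $\beta$ with $\dim_HM<\beta<d-1$, and write $B_\rho$ for the closed ball of radius $\rho$ about $z$. For $\lambda$-almost every $z$:

- $\limsup_{\rho\to0}\lambda(B_\rho)/\rho^\beta=\infty$.
- $\mu_1(B_\rho)/\lambda(B_\rho)$ is bounded over $\rho>0$.
- Either $\mu_1(B_\rho)=o(\lambda(B_\rho))$, or $z$ lies on one of the hypersurfaces $N$ and $(\lambda+\mu_1)(B_\rho\setminus N)=o(\lambda(B_\rho))$.

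For the first claim, consider the points where $\lambda(B_\rho)\le n\rho^\beta$ for all $\rho<1/n$. On this set $\lambda$ is bounded by a multiple of $\mathcal H^\beta$, and $\mathcal H^\beta(M)=0$.

The other claims follow from Besicovitch's differentiation theorem [18]. It says that, for any finite measure $\mu$, the ratio $\mu(B_\rho)/\lambda(B_\rho)$ has a finite limit $\lambda$-almost everywhere, and that this limit vanishes $\lambda$-almost everywhere on each $\mu$-null set. Apply it to $\mu_1$, and to the restriction of $\lambda+\mu_1$ to the complement of each $N$.

Fix such a point $z$. Constants below may depend on it. Choose $\rho_n\ge1/n$ at which $\lambda(B_\rho)/\rho^\beta$ is at least half its supremum over $\rho\ge1/n$. Write $\rho=\rho_n$ and $\ell=\lambda(B_\rho)$. As $n\to\infty$,

$$\rho\to0,\qquad\rho^{d-1}=o(\ell),\qquad\mu_1(B_{t\rho})\lesssim\lambda(B_{t\rho})\le2t^\beta\ell\quad(t\ge1).\tag{13}$$

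*Step 4: Distant endpoints.* Put $D=|y-z|$. The direction of $x_0-y$ has density

$$\int_0^\infty t^{d-1}\rho_0(y+t\theta)\,dt\lesssim(1+D)^{d-1},$$

because $|y+t\theta-z|\ge|t-D|$ and $t\le(1+D)(1+|t-D|)$. Thus $p_K(y)$ is at most a constant times $(1+D)^{d-1}$ times the solid angle of $K$ seen from $y$.

For $K\subset B_{2\rho}$ and $D\ge4\rho$, this gives $p_K(y)\lesssim\rho^{d-1}+(\rho/D)^{d-1}$. Summing over dyadic shells and using (13), we get for each $L\ge4$

$$\int_{y\notin B_{L\rho}}p_K\,d\mu_1\lesssim\big(L^{\beta-d+1}+o(1)\big)\ell.\tag{14}$$

In the first alternative of Step 3, $\mu_1(B_{L\rho})=o(\ell)$. Taking $K=B_\rho$ in (12) then gives $1\lesssim L^{\beta-d+1}$, which is false for large $L$.

*Step 5: Thin slabs.* In the second alternative, fix $L\ge4$, an integer $m\ge1$, and $\delta>0$. Let $\Sigma$ be the closed slab of half-width $\delta\rho$ about the tangent hyperplane of $N$ at $z$. For large $n$, $N\cap B_{L\rho}\subset\Sigma$. By (13) and the pigeonhole principle, some $t\in[1,2]$ satisfies

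$$\mu_1(B_{(t+1/m)\rho}\setminus B_{t\rho})\lesssim\ell/m.$$

Take $K=B_{t\rho}\cap\Sigma$. It contains $N\cap B_\rho$, so $\lambda(K)\ge(1-o(1))\ell$. The endpoints $y\in B_{L\rho}\setminus K$ fall into three groups:

- Those outside $N$ have mass $o(\ell)$.
- Those in the chosen shell have mass $O(\ell/m)$.
- The rest lie in $\Sigma$ at distance at least $\rho/m$ from $K$. Every direction from such a point to $K$ has normal component at most $2\delta m$, so $p_K(y)\lesssim\delta m$. Their mass is $O(L^\beta\ell)$.

Insert these bounds and (14) into (12), divide by $\ell$, and let $n\to\infty$:

$$1\lesssim L^{\beta-d+1}+m^{-1}+\delta mL^\beta.$$

The constant is independent of $L,m,\delta$. Choosing $L$ and $m$ large, and then $\delta$ small, gives a contradiction. ∎

## Appendix C. Regular weights and gradient-constrained flow matching

*Proof of Theorem 3.* We show that each point of $M$ has a neighborhood whose preimage under $S$ is $Q$-null. When $k=0$, the variable $p$ below is omitted.

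*Step 1: Normal coordinates.* Use $C^2$ coordinates $\Psi(p,z)=y(p)+\sum_iz_in_i(p)$, where $y$ parametrizes $M$ and $(n_i)$ is an orthonormal normal frame. Here $p$ lies in a ball $U\subset\mathbb R^k$ about zero, and $z\in B=B_{r_0}\subset\mathbb R^q$. Set

$$\omega=(\nu\circ\Psi)|\det D\Psi|,\qquad A=(D\Psi^{\mathsf T}D\Psi)^{-1},\qquad\mathbf j=|\det D\Psi|\,D\Psi^{-1}(j_\nu\circ\Psi).$$

The matrix $A$ is $C^1$ and uniformly elliptic. The vectors $\partial_{p_i}\Psi$ are tangent to $M$ up to $O(|z|)$. With (6), this gives

$$|\nabla_p\omega|+|z||\nabla_z\omega|\lesssim\omega,\qquad A^{zz}=I+O(|z|),\qquad A^{zp}=O(|z|).\tag{15}$$

Spheres in $\mathbb R^q$ are connected, so $\omega(p,z)\asymp w(|z|)$ with $w(s)=\omega(0,se_1)$. Moreover, $w$ varies by a bounded factor on each interval $[s/2,s]$. Define

$$W(s)=s^{q-1}w(s),\qquad R(r)=\int_0^r\frac{ds}{W(s)}.$$

The function $W$ is integrable because $\nu$ is. For compactly supported Lipschitz $\zeta$, equation (1) reads

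$$\iint\mathbf j\cdot\nabla\zeta=\int_Um(p)\,\zeta(p,0)\,dp-\iint f\zeta,\tag{16}$$

where $m>0$ is Lipschitz and $f$ is bounded.

We claim that $R$ is finite. Test (16) with $\vartheta(p)h(|z|)$, where $\int\vartheta m=1$. Take $h=1$ on $[0,\varepsilon]$, $h=0$ beyond $r$, and $h'$ proportional to $-1/W$ in between. For small $r$, the terms containing $f$ or $\nabla\vartheta$ total less than $\frac12$. Finite energy then gives

$$1\lesssim\int Wh'^2=\Big(\int_\varepsilon^r\frac{ds}W\Big)^{-1}$$

uniformly in $\varepsilon$, which proves the claim. Consequently $1/\omega$ is integrable. Also $R(r)\gtrsim r/W(r)$ and $rW(r)\lesssim\int_0^rW\to0$, so $r^2=o(R(r))$.

On any of the domains below, let $H$ be the closure of the Lipschitz functions for the squared norm $\int w(|z|)(u^2+|\nabla u|^2)$. Let $H_0(B_r)\subset H(B_r)$ consist of the functions vanishing on $\partial B_r$. Cauchy–Schwarz along rays gives

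$$\int_{\mathbb S^{q-1}}|u(s\xi)-u(s'\xi)|^2d\xi\le R(r)\int_{B_r}w|\nabla u|^2\qquad(0\le s,s'\le r).\tag{17}$$

Thus $u\mapsto u(0)$ is continuous on $H(B_r)$. By approximation and weak compactness, truncation preserves $H(B_r)$ and commutes with this evaluation.

*Step 2: Reduction to fibers.* Recall that $\nabla\phi_n\to b$ in $L^2(\nu)$. Apply Poincaré's inequality on $U\times(B\setminus B_{r_0/2})$, followed by (17). After subtracting constants, $\phi_n\circ\Psi$ converges in $H(U\times B)$ to some $\phi$, and $\mathbf j=\omega A\nabla\phi$.

Let $\delta_h$ be a difference quotient in a $p$-direction, and let $\vartheta\in C_c^\infty(U\times B)$. All terms of (16) are continuous on $H$. We may therefore test with $-\delta_{-h}v$, where $v=\vartheta^2\delta_h\phi$:

$$\iint\delta_h(\omega A\nabla\phi)\cdot\nabla v=\int(\delta_hm)\,v(p,0)\,dp+\iint f\,\delta_{-h}v.$$

Put $Y^2=\iint\vartheta^2\omega|\nabla\delta_h\phi|^2$. The functions $\delta_h\phi$ are locally bounded in $L^2(\omega)$, and $|\delta_h(\omega A)|\lesssim\omega$. Hence the left side is at least $cY^2-C(1+Y)$. The right side is at most $C\|v\|_H\lesssim1+Y$. So $Y$ is bounded independently of $h$.

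After shrinking $U$ and $B$, we conclude that $\nabla_p\nabla\phi\in L^2(\omega)$. With $F=f-\nabla_p\cdot\mathbf j^p$, the function

$$K(p)^2=\int_B\big(\omega|\nabla\phi|^2+F^2/\omega\big)\,dz$$

is then integrable on $U$. Test (16) with products of functions of $p$ and of $z$, and use separability of $H_0(B)$. For almost every $p$, we find that $u=\phi(p,\cdot)$ lies in $H(B)$ and

$$\int_B\mathbf j^z\cdot\nabla\zeta=m\,\zeta(0)-\int_BF\zeta\qquad(\zeta\in H_0(B)).$$

Fix $p_0$ and a ball $P\subset U$ of radius $\eta$ about it. Set $\omega_0=\omega(p_0,\cdot)$ and $\|v\|_r^2=\int_{B_r}\omega_0|\nabla v|^2$. For almost every $p\in P$, (15) gives

$$\Big(\int_{B_r}\frac{|\mathbf j^z-\omega_0\nabla u|^2}{\omega_0}\Big)^{1/2}\lesssim\Delta_p(r):=\eta\|u\|_r+\epsilon(r)K(p)R(r)^{1/2},\tag{18}$$

where $\epsilon(r)^2=r^2/R(r)+\int_0^rW\to0$. For $\zeta\in H_0(B_r)$, (17) gives $\int\omega\zeta^2\lesssim\epsilon(r)^2R(r)\|\zeta\|_r^2$. Hence

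$$\Big|\int\omega_0\nabla u\cdot\nabla\zeta-m\,\zeta(0)\Big|\lesssim\Delta_p(r)\,\|\zeta\|_r.\tag{19}$$

From here on, constants are independent of $p_0$, $p$, $\eta$ and $r\le r_0/2$.

*Step 3: The Green function of a fiber.* Suppose that $\int\omega_0\nabla v\cdot\nabla\zeta=c\,\zeta(0)$ for all $\zeta\in H_0(B_r)$. We use two facts about such $v$.

The first is a comparison principle. If $v\ge0$ on $\partial B_r$, and either $c=0$ or $v(0)\ge0$, then $v\ge0$ on $B_r$, including at the origin. This follows by testing with $v^-$.

The second is interior regularity [17]. The function $v$ is $C^1$ off the origin. On an annulus of fixed ratio the equation is uniformly elliptic after normalization. So on a middle sphere, $|v|$ is bounded by a constant times its root mean square on the annulus. If $v\ge0$ on the annulus, Harnack's inequality gives $\max v\lesssim\min v$ on that sphere.

Let $G\in H_0(B)$ represent $\zeta\mapsto\zeta(0)$ for the inner product $\int\omega_0\nabla G\cdot\nabla\zeta$. Testing with $G^-$ shows $G\ge0$. Put $g=G(0)-G$, which is nonnegative by comparison. We claim that

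$$g(z)\asymp R(|z|)\quad(|z|\le r_0/2),\qquad\|g\|_r^2\lesssim R(r).\tag{20}$$

Testing with $(a-g)^+$ gives $\int_{\{g<a\}}\omega_0|\nabla g|^2=a$ for $0\le a\le G(0)$. Let $a_-$ and $a_+$ be the minimum and maximum of $g$ on $\partial B_r$. Applying (17) to $\min(g,a_-)$ yields $a_-\lesssim R(r)$.

By comparison $g\le a_+$ on $B_r$, so $\|g\|_r^2\le a_+$. Testing with $(1-R(|z|)/R(r))^+$ gives $1\lesssim\|g\|_rR(r)^{-1/2}$, so $a_+\gtrsim R(r)$. Harnack's inequality gives $a_+\lesssim a_-$, and (20) follows.

*Step 4: Solutions without a sink decay faster.* Call $v\in H(B_r)$ *harmonic* if it solves the equation of Step 3 with $c=0$. We claim that there is a fixed $\theta\in(0,1)$ such that every harmonic $v$ satisfies

$$\frac{\|v\|_{r'}}{R(r')^{1/2}}\le\frac14\,\frac{\|v\|_r}{R(r)^{1/2}}\qquad\text{when }R(r')=\theta R(r).\tag{21}$$

Normalize so that $v(0)=0$ and $\|v\|_r^2=R(r)$. By comparison and connectedness, $v$ vanishes somewhere on each sphere $\partial B_s$, $s<r$.

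Define $s_i$ by $R(s_i)=2^{-i}R(r)$. For $c\le\frac12$, we have $R(s)-R((1-c)s)\lesssim cs/W(s)\lesssim cR(s)$. Hence $s_{i+1}\le(1-c)s_i$ for a fixed $c>0$. An annulus of fixed ratio about $\partial B_{s_{i+1}}$ therefore fits inside $B_{s_i}$.

Let $N_i=\max_{\partial B_{s_i}}|v|/g$. Interior regularity, (17) and (20) give $N_1\lesssim1$. By comparison, both functions $N_ig\pm v$ are nonnegative on $B_{s_i}$. At a zero of $v$ on $\partial B_{s_{i+1}}$, both equal $N_ig$. Harnack's inequality and (20) then give $N_ig\pm v\ge c'N_ig$ on that sphere, so $N_{i+1}\le(1-c')N_i$.

Test the equation with $h^2v$, where $h=\min\{1,(2-2R(|z|)/R(s_i))^+\}$. This gives

$$\|v\|_{s_{i+1}}^2\lesssim\frac{\sup_{B_{s_i}}v^2}{R(s_i)}\lesssim(1-c')^{2i}R(s_{i+1}).$$

A sufficiently large fixed $i$ proves (21).

*Step 5: The potential is close to its Green term.* Set $e=u+mg$ and $E_p(r)=\|e\|_r/R(r)^{1/2}$. By (20),

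$$\Delta_p(r)\lesssim\big(\eta E_p(r)+\eta+\epsilon(r)K(p)\big)R(r)^{1/2}.\tag{22}$$

On $B_r$, write $e=v+\zeta$ with $v$ harmonic and $\zeta\in H_0(B_r)$. Orthogonality gives $\|v\|_r\le\|e\|_r$. For this $\zeta$, the left side of (19) equals $\|\zeta\|_r^2$, so $\|\zeta\|_r\lesssim\Delta_p(r)$. For small $\eta$, (21) and (22) now give

$$E_p(r')\le\tfrac12E_p(r)+C\eta+C\epsilon(r)K(p).$$

Choose radii $r_n$ with $R(r_n)=\theta^nR(r_0/2)$ for $n\ge1$. Integrating over $P$ and iterating, we obtain

$$\limsup_n\int_PE_p(r_n)\,dp\lesssim\eta^{k+1}.\tag{23}$$

*Step 6: No flux leaves the target.* By (20), we may choose $a_n\asymp R(r_n)$ with $g\ge2a_n$ on $\partial B_{r_n}$. Let

$$h_n=\min\{1,(2-g/a_n)^+\}\quad\text{on }B_{r_n},$$

extended by zero. This function is Lipschitz, equals one near the origin, and satisfies $\|h_n\|_{r_n}\lesssim R(r_n)^{-1/2}$.

Since $-m\omega_0\nabla g\cdot\nabla h_n\ge0$, the quantity $(\mathbf j^z\cdot\nabla h_n)^-$ is at most $|\mathbf j^z+m\omega_0\nabla g|\,|\nabla h_n|$. Moreover,

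$$\mathbf j^z+m\omega_0\nabla g=\omega_0\nabla e+(\mathbf j^z-\omega_0\nabla u).$$

Cauchy–Schwarz, (18) and (22) therefore give

$$\int(\mathbf j^z\cdot\nabla h_n)^-dz\lesssim E_p(r_n)+\eta+\epsilon(r_n)K(p).$$

Let $0\le\vartheta(p)\le1$ be a Lipschitz cutoff supported in $P$ and equal to one on the concentric ball $\frac12P$. Apply (8) to $\chi_n=(\vartheta h_n)\circ\Psi^{-1}$. The term containing $\nabla\vartheta$ tends to zero because $\mathbf j$ is integrable. Since $\chi_n\to0$ on $\Omega$, Fatou's lemma and (23) yield

$$Q\big\{S\in y(\tfrac12P)\big\}\lesssim\eta^{k+1}.$$

Any compact subset of $U$ is covered by $O(\eta^{-k})$ such half-balls. Let $\eta\downarrow0$ and cover $M$ by finitely many charts. Then $Q=0$, and Theorem 8 gives exactness. ∎

*Proof of Corollary 4.* Write $\nu=\nu_{\rm FM}$. Jensen's inequality gives $\int\nu|b_{\rm FM}|^2\le\mathbb E|\dot I_s|^2<\infty$, so $\nu b_{\rm FM}\in\mathcal J_\nu$. The field $j_\nu/\nu$ lies in the closure of the gradients, and $b_{\rm FM}-j_\nu/\nu$ is orthogonal to that closure. Hence the constrained minimizer is $b=j_\nu/\nu$. It is smooth on $\Omega$ because $\nu$ and $\rho_0$ are. It remains to check (6).

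Put $\sigma=\gamma/(\gamma+1)$. Substituting $a=\alpha_s$ in (11) gives

$$\nu(x)=\int_0^1\!\!\int_M\ell(a)\,a^{-d}\rho_0(\xi_a)\,\rho_1(y)\,dy\,da,\qquad\ell(a)\asymp a^{-\sigma}.$$

Let $x'$ be the point of $M$ nearest to $x$. Restricting to $r\le a\le2r$ and $|y-x'|\le r$ gives $\nu\gtrsim r^{1-q-\sigma}$. For large $N$ and $i\in\{0,1\}$,

$$\int_0^1\!\!\int_M\frac{a^{-d-\sigma-i}\,dy\,da}{(1+|x-y|/a)^N}\lesssim\int_0^1\frac{a^{-q-\sigma-i}\,da}{(1+r/a)^{N/2}}\lesssim r^{1-q-\sigma-i}.\tag{24}$$

Since $\rho_0$ is Schwartz and $M$ is bounded, it follows that $\nu\asymp r^{1-q-\sigma}$ and $r|\nabla\nu|\lesssim\nu$.

For a unit vector $v$ tangent at $x'$, define the tangent field $V(y)=\Pi_yv$ on $M$. Then $|v-(1-a)V(y)|\lesssim a+|x-y|$, and

$$v\cdot\nabla_x[\rho_0(\xi_a)]=-V\cdot\nabla_y[\rho_0(\xi_a)]+\frac{v-(1-a)V(y)}a\cdot(\nabla\rho_0)(\xi_a).$$

Integrate the first term by parts on $M$, where $\operatorname{div}_M(\rho_1V)$ is bounded. Both terms are then controlled by (24) with $i=0$. Thus $|v\cdot\nabla\nu|\lesssim\nu$, and Theorem 3 applies. ∎

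## Appendix D. Coulomb transport

*Proof of Proposition 5.* The field $b$ is locally integrable, is smooth on $\Omega$, and has divergence $\mu_0-\mu_1$. The total charge is zero, so $|b|=O(|x|^{-d})$ at infinity. Apply Theorem 8 to the weight $\nu=e^{-|x|^2}$ and the drift $b/\nu$, which has the same orbits as $b$. Almost every forward orbit is bounded, so the flow of $b$ also arrives. We must show $Q=0$.

Write $b=\nabla\phi$, where $\phi$ is a superharmonic function plus a smooth function. Locally bounded superharmonic functions belong to $H^1_{\rm loc}$ [19]. Applying this to truncations shows that $b\mathbf 1_{A_L}\in L^2_{\rm loc}(\mathbb R^d)$, where $A_L=\{x\in\Omega:\phi(x)\le L\}$. The set $A_L$ is backward invariant because $\phi$ increases along orbits.

Take $\chi_n$ as in the definition of zero capacity, with $\chi_n\to0$ almost everywhere. By (8) and Fatou's lemma,

$$Q(A_L)\le\liminf_n\int_{A_L}|b||\nabla\chi_n|\,dx=0.$$

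The sets $A_L$ exhaust $\Omega$, so $Q=0$. ∎

## Appendix E. Proofs for the examples

*Proof of Proposition 6.* The set $\Omega$ is connected. Poincaré's inequality away from $M$, combined with (17) in finitely many charts, gives

$$\inf_{c\in\mathbb R}\|\zeta-c\|_{L^2(M)}\lesssim\|\nabla\zeta\|_{L^2(\nu)}\qquad(\zeta\in C_c^\infty).\tag{25}$$

By the Riesz theorem, the difference of any two of the targets is the divergence of a finite-energy current. Since $\mathcal J_\nu$ is nonempty for the original target, it is nonempty for all of them. The weight is smooth and satisfies (6), so Theorem 3 applies.

Suppose (2) holds for one target. Testing (1) with $(1-r/\varepsilon)^+$ gives $\int_{\{r<\varepsilon\}}|j_\nu|\le\varepsilon/\kappa$. In a chart, let $\bar\phi_\varepsilon(p)$ be the average of $\phi(p,\cdot)$ over $\varepsilon/2<|z|<\varepsilon$. Then

$$\int_U|\nabla\bar\phi_\varepsilon|\,dp\lesssim\frac{\varepsilon}{\varepsilon^qw(\varepsilon)}\asymp\varepsilon^\sigma\to0.$$

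By (17), $\bar\phi_\varepsilon\to\phi(\cdot,0)$ in $L^2(U)$. The trace of the potential is therefore constant on the connected manifold $M$. By (25), the functions $\phi_n$ tend to zero in $L^2(M)$ modulo constants.

If a second target $\mu_1'$ also satisfies (2), with drift $b'$ and approximants $\phi_n'$, then

$$\int\nu|b-b'|^2=\lim_n\int(\phi_n-\phi_n')\,d(\mu_1-\mu_1')=0.$$

Hence $b=b'$ and $\mu_1=\mu_1'$. ∎

*Proof of Proposition 7. Step 1: A current through the origin.* Write $x=s\theta$ with $|\theta|=1$. Choose a smooth tangent field $Z$ on the sphere with $|Z|\lesssim|\theta_1|$ and $\operatorname{div}_{\mathbb S}Z=1$ on $\{|\theta_1|\le\frac14\}$. In the latitude $\varphi=\arcsin\theta_1$, one may take

$$Z=(\cos\varphi)^{2-d}\Big(\int_0^\varphi\cos^{d-2}t\,dt\Big)\partial_\varphi,$$

cut off near the poles. The function $a=1-\operatorname{div}_{\mathbb S}Z$ has mean one.

Let $j_1$ be the average of the unit currents along the broken lines $0\to Y\to e_1$, with $Y$ uniform in the ball $B(e_1/2,1/4)$. It has divergence $\delta_0-\delta_{e_1}$ and vanishes outside the cone $\{\theta_1\ge\frac12\}$. Set

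$$j_0=s\rho_0(x)Z(\theta)-a(\theta)\,\theta\,s^{1-d}\int_s^\infty t^{d-1}\rho_0(t\theta)\,dt+\tfrac34j_1.$$

The first two terms have divergences $(1-a)\rho_0$ and $a\rho_0-\delta_0$. Hence $\nabla\cdot j_0=\mu_0-\mu_1$. Also $|j_0|\lesssim h$, where

$$h=e^{-|x|^2/4}\big(|x|^{1-d}+|x-e_1|^{1-d}\big)\in L^1.$$

*Step 2: A weight with a poorly conducting wall.* For $0<\delta\le\frac18$, take a smooth function $0\le\vartheta(\theta_1)\le1$ that vanishes for $|\theta_1|\le\delta$ and equals one for $|\theta_1|\ge2\delta$. Put

$$\nu=s^2\rho_0+\delta^{-3}\vartheta h.$$

This weight is positive, integrable, and smooth on $\Omega$. On $\{|\theta_1|\le2\delta\}$, we have $|j_0|^2/\nu\le\rho_0|Z|^2\lesssim\delta^2\rho_0$, and this set has $\mu_0$-measure $O(\delta)$. Elsewhere $|j_0|^2/\nu\lesssim\delta^3h$. Thus Assumption 3 holds, and $\int|j_\nu|^2/\nu\lesssim\delta^3$.

*Step 3: Few trajectories cross the wall.* Let $\psi(\theta_1)$ increase smoothly from $0$ to $1$ across $[-\delta,\delta]$, with $|\nabla\psi|\lesssim1/(\delta s)$. Then $\int\nu|\nabla\psi|^2\lesssim1/\delta$. Along any trajectory from $\{\theta_1\le-\delta\}$ to $e_1$, the variation of $\psi$ is at least one. By (7) and Cauchy–Schwarz,

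$$\mu_0\{\theta_1\le-\delta,\ T=e_1\}\le\int|j_\nu||\nabla\psi|\,dx\lesssim\delta.$$

Therefore $\mu_0(T=e_1)\le\frac12+O(\delta)$, which is less than $\frac34$ for small $\delta$. ∎
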